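\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\BNE}{\mathrm{BNE}}
\newcommand{\cH}{\mathcal H}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Moment Equilibria of the First-Price Auction:\\ From One Moment to the Bayes-Nash Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first-price auctions with bounded i.i.d.\ private values in which bidders know only the range of bids and $K$ moments of the winning bid, and minimize maximal loss. For $K=1$, we strengthen the existence theorem of Kasberger (2022): exactly one separating equilibrium has every type submit her highest minimax bid. For every $K$, a possibly mixed equilibrium exists. Both results allow a bid marginally above the range, which we show can be strictly optimal. As $K$ grows, equilibrium bid distributions converge to the Bayes-Nash distribution if and only if the probability of that bid vanishes. If this probability is $O(1/K)$, the minimax loss is $O(\log K/K)$. Its order is exactly $1/K$ if, in addition, the value distribution grows linearly at the lowest value.
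\end{abstract}

\section{Introduction}

This paper studies first-price auctions in which bidders know only a few statistics of the bid distribution. In the model of Kasberger (2022), they know the lowest bid, the highest bid, and the expected winning bid. They choose the bid with the smallest maximal loss over all distributions that match these statistics. His main theorem states that, for every value distribution, some belief is reproduced by a strictly increasing bidding function.

The theorem leaves two questions open. The first is whether this separating equilibrium is unique, which matters because it is used for counterfactual predictions. The second is what happens when bidders know more than the mean. Kasberger suggests that Bayes-Nash equilibrium (BNE) should emerge as the number of moments grows, and leaves this for future work. To our knowledge, even existence has been open with two moments. We address both questions for any number of bidders and any bounded distribution of i.i.d.\ private values.

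We first show that exactly one belief makes Kasberger's bidding function consistent and strictly increasing (Theorem~\ref{thm:unique}). We also correct that function. It is optimal if bids are confined to the believed range and ties are lost. Without this restriction, high types strictly prefer to bid marginally above the range. We add this bid to the model and show that there is again exactly one separating equilibrium in which every type submits her highest minimax bid.

Next, we let bidders know the first $K$ moments of the winning bid. An equilibrium with endogenous moments and an endogenous range exists for every $K$, provided that types may randomize among their minimax bids (Theorem~\ref{thm:exist}). The probability $\tau$ of the bid marginally above the range can be made arbitrarily small, and zero if values are atomless.

Finally, we establish the Bayes-Nash limit. In every equilibrium, the minimax loss is $O(\log K/K)$, uniformly in the value distribution and the number of bidders. Its order is exactly $1/K$ if the value distribution grows linearly at the lowest value and $\tau=O(1/K)$ (Theorem~\ref{thm:loss}). Equilibrium bid distributions converge to the BNE distribution if and only if $\tau\to0$, and we give an explicit error bound (Theorem~\ref{thm:limit}).

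\subsection{Related Literature}

The closest paper is Kasberger (2022); we refer to the arXiv version of March 2022. The model, the equilibrium concept, the one-moment loss formulas, and the reduction of the one-moment problem to a scalar equation are due to him. The decision criterion goes back to Savage (1951). Lehrer (2012) and Renou and Schlag (2010) define related equilibria for games of complete information.

Other work on robust bidding does not determine moments of bids in equilibrium. Kasberger and Schlag (2024) and Kumar and Mouchtaki (2025) consider a single bidder. In Gretschko and Mass (2024) and Pudovikov, Wang, and Zha (2026), the ambiguity is exogenous and concerns values. Carrasco et al.\ (2018) study a seller who knows finitely many exogenous moments. Cristi, Russo, and Zhang (2026) show that moment information can be of little use in single-agent problems.

Several of our tools are classical. Bounding distribution functions through polynomials is the Chebyshev--Markov method (Karlin and Studden, 1966). On a bounded interval, $K$ moments determine a distribution up to Wasserstein distance $O(1/K)$ (Kong and Valiant, 2017). Auction payoffs are discontinuous, however, so our sharp rate also uses a regularity property that we derive from equilibrium. The existence proof uses distributional strategies (Milgrom and Weber, 1985). The convergence proof is an approximate version of the envelope argument of Myerson (1981) and Riley and Samuelson (1981).

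\section{The Model}

We follow Kasberger (2022) and consider symmetric beliefs and strategies. There are three changes: bidders may know several moments, may randomize among optimal bids, and may bid marginally above the upper bound.

\subsection{Basics}

There are $n\ge2$ risk-neutral bidders in a first-price auction with uniform tie-breaking. Their private values are independent draws from a distribution $F$, which may have atoms and gaps. Its support has minimum $\underline v\ge0$ and maximum $\overline v\in(\underline v,\infty)$. Bids above value are dominated, and we exclude them. We write $\alpha=(n-1)/n$ and identify distributions with their distribution functions.

\subsection{Aggregate Moment Beliefs}

A belief consists of bounds $l<u$ and a vector $m=(m_1,\dots,m_K)$. The bidder considers possible every distribution of the winning bid in
\[
\cH=\Big\{H\text{ on }[l,u]:\int x^k\,dH(x)=m_k\text{ for }k=1,\dots,K\Big\}.
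\]
We require $m$ to be an interior point of the set of moment vectors of distributions on $[l,u]$. For $K=1$, this means $l<m<u$.

Under $H$, the opponents' bids are independent draws from $H^{1/n}$, so their maximum has distribution $H^\alpha$. Let $U(b,H|v)$ be the expected payoff of type $v$ from bid $b$. Its supremum over bids is
\[
V_H(v)=\max_x H(x)^\alpha(v-x)^+ .
\]
Let $\overline V(v)=\max_{H\in\cH}V_H(v)$. Both maxima exist by compactness and upper semicontinuity. A \emph{minimax bid} minimizes the maximal loss
\[
\Lambda(b|v)=\sup_{H\in\cH}\{V_H(v)-U(b,H|v)\}.
\]

Some distributions in $\cH$ have an atom at $u$, so the bid $u$ may tie while every higher bid wins. We represent the limit of these higher bids by an additional bid $u^+$. It beats all bids up to $u$, costs $u$, and is available to types $v\ge u$. In bid distributions, it is recorded as $u$.

\subsection{Aggregate Moment Equilibrium}

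A strategy $\sigma$ measurably assigns a lottery over bids to each $v\in[\underline v,\overline v]$. Together with $F$, it induces a bid distribution $G$.

\begin{definition}\label{def:eq}
The tuple $(\sigma,l,m,u)$ is a \emph{$K$-moment equilibrium} if
\begin{enumerate}
\item every type submits a minimax bid with probability one;
\item $\int x^k\,dG^n(x)=m_k$ for $k=1,\dots,K$;
\item $l$ and $u$ are the infimum and supremum of $\bigcup_{v\in\supp F}\supp\sigma(\cdot|v)$.
\end{enumerate}
It is \emph{separating} if $\sigma$ is pure and strictly increasing on $[\underline v,\overline v]$.
\end{definition}

Randomization does not serve as a hedge here, since each bid is evaluated on its own. We write $\tau$ for the probability that a given bidder submits $u^+$. Such a bidder expects to win but may tie with others who do the same. Small values of $\tau$ are therefore of most interest.

Every equilibrium has $l=\underline v$ (Lemma~\ref{lem:low} in the appendix), and the bidder's problem is invariant under affine changes of units. From now on, we normalize $l=\underline v=0$ and $\overline v=1$.

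\section{Uniqueness of the Separating Equilibrium}

In this section, $K=1$. We derive the minimax bids and then determine the consistent beliefs.

\subsection{Optimal Bidding Function}

Let $q=1-m/u$ and $p=q^\alpha$. A bid $b<u$ loses at most $pb$ from being too high. From being too low, it loses at most
\[
\lambda(b,v)=
\begin{cases}
\max\big\{\big(\frac{u-m}{u-b}\big)^\alpha(v-b),\ v-m\big\}&\text{if }b<m,\\[3pt]
(v-b)\big(1-(1-m/b)^\alpha\big)&\text{if }b\ge m.
\end{cases}
\]
Kasberger's bidding function $\beta^\AGG(v)$ solves $pb=\lambda(b,v)$ if $v\le u/(1-p)$ and equals $u$ otherwise. As $b$ approaches $u$, the loss from bidding too high approaches $pu$. For high types, the bid $u^+$ loses only $qu<pu$. The optimal bid therefore jumps.

\begin{proposition}\label{prop:bid}
If bids are confined to $[0,u]$ and the bidder expects to lose all ties, her highest minimax bid is $\beta^\AGG(v)$. In the model of Section~2, her highest minimax bid is $\beta^\AGG(v)$ for $v<\hat v$ and $u^+$ for $v\ge\hat v$. The cutoff $\hat v\in(u,u/(1-p))$ is the unique solution of
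\begin{equation}\label{eq:cutoff}
p\,\beta^\AGG(v)=u-\min\{(1-p)v,\,m\}.
\end{equation}
\end{proposition}

Proposition~1 of Kasberger (2022) omits the jump. The following example shows that the issue arises with ordinary bids as well.

\begin{example}
Let $n=2$, $m=3/8$, and $u=1/2$. Then $p=1/2$, and $\beta^\AGG$ is strictly increasing on $[0,1]$. Type $v=3/4$ has $\beta^\AGG(v)\in(3/8,1/2)$. This bid loses more than $3/16$ if the opponent bids $0$ and $1/2$ with equal probability. The bid $0.51$ earns $0.24$ with certainty, while $\overline V(v)=3/8$. Its maximal loss is $0.135<3/16$.
\end{example}

\subsection{Equilibrium Uniqueness}

Our first theorem covers both the original and the corrected bidding function.

\begin{theorem}\label{thm:unique}
Let $K=1$. For every $F$ and $n$:
\begin{enumerate}
\item[(a)] There is exactly one belief for which $\beta^\AGG$ is strictly increasing on $[\underline v,\overline v]$ and satisfies conditions 2 and 3 of Definition~\ref{def:eq}.
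\item[(b)] There is exactly one separating equilibrium in which every type submits her highest minimax bid.
\end{enumerate}
\end{theorem}

The selection in (b) is the one built into $\beta^\AGG$. It matters only when $pb$ meets $\lambda$ on the flat part $\lambda=v-m$, or at the cutoff $\hat v$. In equilibrium, $\hat v=\overline v$, so only the highest type jumps.

The expected winning bid need not be monotone in the belief $m$. The proof therefore measures bids in units of $m$. Separation leaves a family of beliefs indexed by $q$. Along this family, the ratio of bid to $m$ strictly increases for \emph{every} positive type. Its expectation thus equals one at a single point, whatever the value distribution.

\section{Existence with Higher Moments}

For general $K$, we have no formula for the minimax bid. Moreover, the highest bid is not a continuous function of the bid distribution, and maximal loss can be discontinuous when the moments identify a discrete distribution. An equilibrium exists nonetheless.

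\begin{theorem}\label{thm:exist}
For every $F$, $n$, $K\ge1$, and $\tau\in(0,1-F(\underline v))$, there is a $K$-moment equilibrium in which $u^+$ has probability $\tau$. If $F$ is atomless, there is also one with $\tau=0$.
\end{theorem}

Randomization cannot be avoided in general. If $F$ has two values, a pure strategy with a consistent range produces only the bids $l$ and $u$. Then $\int(x-l)(u-x)\,dG^n=0$, so the moments are not interior for $K\ge2$.

The proof treats $u$ like a price. It rises when too many types choose $u^+$ and falls when too few do. We perturb the moments to keep them interior and then remove the perturbation. Bids cannot cluster, because a bidder at the bottom of a cluster would overbid it. This keeps the limiting moments interior.

\section{The Bayes-Nash Limit}

We first ask how much bidders can lose by knowing only $K$ moments. We then translate the answer into a bound on bids.

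\subsection{Equilibrium Loss}

Given an equilibrium, let $\Lambda^\star=\sup_{v\in[0,1]}\min_b\Lambda(b|v)$ be the largest minimax loss of any type.

\begin{theorem}\label{thm:loss}
Every $K$-moment equilibrium has the following properties, where the constants $c,C>0$ depend only on $F$ and $n$.
\begin{enumerate}
\item[(a)] If $K\ge2$, then $\Lambda^\star\le50\ln K/K$.
\item[(b)] If $F(v)/v$ is bounded and bounded away from zero on $(0,1]$, then $\Lambda^\star\le C/K+\tau$.
\item[(c)] If $\tau\le c$, then $\Lambda^\star\ge c/K$.
\end{enumerate}
\end{theorem}

The condition in (b) restricts $F$ only near the lowest value. It holds, for example, if $F$ has a density that is continuous and positive there.

For (a), the moments determine the distribution up to a small shift and a small error in probability. A bidder can offset the shift by bidding slightly more. Part (b) uses a feedback between beliefs and behavior. A small loss spreads out the bids, and moments describe a spread-out distribution more precisely, which lowers the loss further. Part (c) holds because $K$ moments cannot rule out atoms of order $1/K$ at most winning bids.

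\subsection{Convergence of Bids}

In the symmetric BNE, the bidder at value quantile $t$ bids
\[
b^\BNE(t)=t^{1-n}\int_0^tF^{-1}(s)\,d(s^{n-1}).
\]
Here $F^{-1}$ is the left-continuous quantile function. A type with positive probability randomizes uniformly over her quantiles.

\begin{theorem}\label{thm:limit}
In every $K$-moment equilibrium, with $\varepsilon=2\Lambda^\star+(n-1)\tau$,
\begin{equation}\label{eq:quantile}
t^{n-1}\big|G^{-1}(t)-b^\BNE(t)\big|\le3\sqrt\varepsilon\qquad\text{for all }t\in(0,1).
\end{equation}
Expected revenue is within $3n\sqrt\varepsilon$ of BNE revenue.

Fix $F$ and $n$, and take any sequence of equilibria with $K\to\infty$. The bid distributions converge weakly to the BNE bid distribution if and only if $\tau\to0$. If $\tau\to0$ and $F$ is atomless, the difference between a bidder's bid and her BNE bid also converges to zero in probability.
\end{theorem}

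Theorem~\ref{thm:exist} supplies equilibria with $\tau\le1/K$. Their revenue is within $O(\sqrt{\log K/K})$ of BNE revenue, and within $O(K^{-1/2})$ under the condition of Theorem~\ref{thm:loss}(b). We do not claim that these square-root rates are sharp.

\section{Conclusion}

With one moment, separation and the choice of the highest minimax bid yield a single prediction. With any finite number of moments, consistent beliefs exist. They approach Bayes-Nash beliefs as long as bidders do not pool above the believed range. For $K\ge2$, it remains open whether atomless value distributions admit pure and monotone equilibria, and whether equilibrium is unique for a given $\tau$.

\appendix
\section{Omitted Proofs}

\subsection{Preliminary Lemmas}

Choose units so that $l=0$, $u\le1$, and $v\in[0,1]$. Let $M$ be the set of vectors of the first $K$ moments of distributions on $[0,1]$. It is compact and convex. Its interior is nonempty because no nonzero polynomial vanishes on $[0,1]$. A belief is described by $u$ and $\mu=(m_k/u^k)_{k\le K}\in\operatorname{int}M$. For $b\in[0,u]$, the maximal loss when ties are lost is
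\[
L(b|v)=\sup_{H\in\cH}\{V_H(v)-H(b-)^\alpha(v-b)^+\}.
\]
Note that $L(0|v)=\overline V(v)$. Bids below $l$ have this same loss and can be ignored. Since $\mu$ is interior, some $H\in\cH$ has an atom at $0$. Hence $\overline V(v)>0$ for $v>0$.

\begin{lemma}\label{lem:cont}
\begin{enumerate}
\item[(i)] $L(ua|v)$ is continuous in $(a,v,\mu,u)\in[0,1]^2\times\operatorname{int}M\times(0,1]$.
\item[(ii)] For $b\le\min\{u,v\}$, we have $\Lambda(b|v)\le L(b|v)\le2\Lambda(b|v)$. If also $b<u$, then $\Lambda(b|v)=L(b|v)$.
\item[(iii)] For $v\ge u$, we have $\Lambda(u^+|v)=\overline V(v)-(v-u)$. No bid $b\ge u$ has a smaller maximal loss, and every real bid $b>u$ has a larger one.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With bids in units of $u$, $L$ is the supremum of
\[
H(y)^\alpha(v-uy)^+-H(a-)^\alpha(v-ua)^+
\]
over $y\in[0,1]$ and distributions $H$ on $[0,1]$ with moments $\mu$. This is uniformly Lipschitz in $(v,u)$.

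Fix $\rho>0$ and $\eta\in(0,1)$. Consider $(a,\mu)$ and $(a',\mu')$, where $\mu$ and $\mu'$ have distance at least $\rho$ from the boundary of $M$. Given $(H,y)$, move every point $z$ to $\min\{z+|a-a'|,1\}$. The resulting pair satisfies $\tilde H(\tilde y)\ge H(y)$ and $\tilde H(a'-)\le H(a-)$. If $(a,\mu)$ and $(a',\mu')$ are close enough, the moments $\tilde\mu$ of $\tilde H$ are within $\eta\rho$ of $\mu'$, uniformly in $H$. Then $\mu'+(1-\eta)(\mu'-\tilde\mu)/\eta\in M$.

Mix $\tilde H$ with a distribution that has this last moment vector, giving the latter weight $\eta$. The mixture has moments $\mu'$. Altogether, the objective falls by at most $2|a-a'|+2\eta^\alpha$. Exchanging the two points proves continuity.

(ii) Under $H$, the winning probability of $b$ is the average of $t^{n-1}$ over the interval $[H(b-)^{1/n},H(b)^{1/n}]$. Convexity and $H(b)^\alpha(v-b)\le V_H(v)$ give
\[
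H(b-)^\alpha(v-b)\le U(b,H|v)\le\tfrac12\big(H(b-)^\alpha(v-b)+V_H(v)\big).
\]
Thus $\Lambda\le L\le2\Lambda$. If $b<b'<\min\{u,v\}$, then $U(b,H|v)\le H(b'-)^\alpha(v-b')+(b'-b)$. Hence $\Lambda(b|v)\ge L(b'|v)-(b'-b)$. Let $b'\downarrow b$ and use (i). If $b=v$, both losses equal $\overline V(v)$.

(iii) The bid $u^+$ earns $v-u$ under every $H$, and a bid $b\in[u,v]$ earns at most $v-b$.
\end{proof}

\begin{lemma}\label{lem:low}
In every equilibrium, $l=\underline v$.
\end{lemma}

\begin{proof}
Since nobody bids above value, $l\le\underline v$ and $u\le\overline v$. Rescale $[l,\overline v]$ to $[0,1]$ and suppose that $\underline v>0$. For $v\ge\underline v$, let $z=\overline V(v)\ge\overline V(\underline v)>0$ and consider the bid $v-z/3$. If $V_H(v)\le z/2$, it loses at most $z/2$. Otherwise, the maximizer $x$ in $V_H(v)$ has $v-x>z/2$ and $H(x)^\alpha>z/2$, so the bid earns at least $z^2/6$. The minimax loss is therefore at most $\overline V(v)-\overline V(\underline v)^2/6$. By Lemma~\ref{lem:cont}, $\Lambda(b|v)\to\overline V(v)$ uniformly in $v$ as $b\downarrow0$. Minimax bids are thus bounded away from $0$, contradicting condition 3.
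\end{proof}

\begin{lemma}\label{lem:shift}
Let $d,\theta\ge0$. Suppose that $H'(x)\le H''(x+d)+\theta$ for all $H',H''\in\cH$ and all $x$. Then, for $v\in(0,1]$,
\[
\inf_b\Lambda(b|v)\le d+\min\Big\{\theta^\alpha,\ \theta\big(v^n/\overline V(v)\big)^{1/(n-1)}\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $H'$ and $x$ with $\overline V(v)=H'(x)^\alpha(v-x)$. If $x+d\ge v$, the bid $v$ loses at most $\overline V(v)\le d$. Otherwise, for small $\delta>0$, the bid $x+d+\delta$ earns at least $H''(x+d)^\alpha(v-x)-d-\delta$ under every $H''\in\cH$. Moreover,
\[
H''(x+d)^\alpha\ge\big((H'(x)-\theta)^+\big)^\alpha\ge H'(x)^\alpha-\min\{\theta^\alpha,\theta H'(x)^{-1/n}\}.
\]
The last step uses subadditivity of $t^\alpha$ and $(1-t)^\alpha\ge1-t$ on $[0,1]$. The claim follows from $v-x\le v\le1$ and $H'(x)^{1/n}\ge(\overline V(v)/v)^{1/(n-1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bid}}

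Markov's inequality gives $H(x)\le(u-m)/(u-x)$ for $x<u$ and $H(b-)\ge1-m/b$ for $b>0$. Fix $b\le\min\{u,v\}$. We maximize $H(x)^\alpha(v-x)-H(b-)^\alpha(v-b)$ over $H\in\cH$ and $x\in[0,v]$.

If $x<b$, the expression is at most $(\frac{u-m}{u-x})^\alpha(b-x)$. This is at most $pb$, because $1-x/b\le(1-x/u)^\alpha$. The distribution on $\{0,u\}$ attains $pb$.

If $x\ge b\ge m$, the expression is at most $\lambda(b,v)$. The distribution on $\{0,b\}$ attains this bound.

If $x\ge b$ and $b<m$, the expression is at most $\max_{x\in[b,m]}(\frac{u-m}{u-x})^\alpha(v-x)$. The derivative of the maximand has the sign of $\alpha(v-x)-(u-x)$, which increases in $x$. The maximum is therefore at an endpoint and equals $\lambda(b,v)$. It is attained by the distribution on $\{b,u\}$ or by the point mass at $m$.

Hence $L(b|v)=\max\{pb,\lambda(b,v)\}$. The function $\lambda$ is continuous, nonincreasing in $b$, and strictly increasing in $v$. So $\beta^\AGG(v)$ is the highest minimizer of $L$, which proves the first claim. The function $\beta^\AGG$ is continuous and strictly increasing up to $v=u/(1-p)$. The minimum of $L$ equals $p\beta^\AGG(v)$ up to this value and is at least $pu$ beyond it.

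Setting $b=0$ gives $\overline V(v)=\max\{pv,v-m\}$. For $v\ge u$, the right-hand side of \eqref{eq:cutoff} is thus $\Lambda(u^+|v)$. This side is nonincreasing in $v$. At $v=u$, it is at least $pu>p\beta^\AGG(u)$. At $v=u/(1-p)$, it equals $qu<pu$. There is therefore a unique crossing $\hat v$, and Lemma~\ref{lem:cont} gives the second claim.

\subsection{Proof of Theorem~\ref{thm:unique}}

We have $l=\underline v=0$ in both parts. In (b), this is Lemma~\ref{lem:low}. In (a), it holds because $\beta^\AGG(v)>l$ whenever $v>l$.

\paragraph{Step 1: Candidate beliefs.}
Let $r=1-q=m/u$ and $\gamma(s)=1/(1-(1-1/s)^\alpha)$. Solving $pb=\lambda(b,v)$ for $v$ at $b=ms$ gives $v=m\phi_q(s)$, where
\[
\phi_q(s)=
\begin{cases}
\min\{s+s(1-rs)^\alpha,\ 1+ps\}&\text{if }0\le s\le1,\\
s(1+p\gamma(s))&\text{if }1\le s\le1/r.
\end{cases}
\]
This function is continuous in $(s,q)$ and strictly increasing in $s$. In part (a), let $\bar s(q)=1/r$. In part (b), let $\bar s(q)=\beta^\AGG(\hat v)/m$. By \eqref{eq:cutoff}, this is the unique root of
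\begin{equation}\label{eq:top}
ps+\min\{(1-p)\phi_q(s),1\}=1/r .
\end{equation}
In either part, the bidding function is strictly increasing on $[0,1]$ with highest bid $u$ if and only if $m\phi_q(\bar s(q))=1$. Each $q\in(0,1)$ thus yields exactly one candidate belief, namely $m=1/\phi_q(\bar s(q))$ and $u=m/r$.

\paragraph{Step 2: $\bar s$ is continuous and strictly increasing, and $\bar s(q)\to\infty$ as $q\to1$.}
This is clear in (a). In (b), the left-hand side of \eqref{eq:top} is jointly continuous and strictly increasing in $s$, so $\bar s$ is continuous. Rearranging each branch shows that $s\le\bar s(q)$ if and only if at least one of the following holds:
\begin{align*}
s&\le q^{1/n}/r,\\
s\le1\quad\text{and}\quad(1-p)rs&\le(1-rs)^{1/n},\\
s\le1\quad\text{and}\quad(2-p)s&\le1+q^{1/n}/r,\\
s\ge1\quad\text{and}\quad(1-p)s\gamma(s)+(s-1)/p&\le q^{1/n}/r.
\end{align*}
Fix $s>0$. In the last inequality of each line, the left-hand side is nonincreasing in $q$ and the right-hand side is strictly increasing. Hence $\bar s$ is strictly increasing. The first line gives $\bar s(q)\ge q^{1/n}/r\to\infty$.

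\paragraph{Step 3: For $q<q'$, the ratio $\phi_{q'}(s)/\phi_q(s)$ is nondecreasing on $(0,1/(1-q)]$.}
On the three branches of $\phi$, the derivative $\partial_q\ln\phi_q(s)$ equals, respectively,
\[
\frac{\alpha s(1-rs)^{\alpha-1}}{1+(1-rs)^\alpha},\qquad
\frac{\alpha q^{\alpha-1}s}{1+ps},\qquad
\frac{\alpha q^{\alpha-1}\gamma(s)}{1+p\gamma(s)}.
\]
Each expression increases in $s$, and all three agree at $s=1$. The first branch minus the second is strictly concave in $s$, negative at $0$, and zero at $1$. So there is at most one switch in $(0,1)$, and it is from the first branch to the second. At the switch, $\partial_q\phi$ jumps upward, because $\alpha s^2(1-rs)^{\alpha-1}\le\alpha sq^{\alpha-1}$. Thus $\partial_q\ln\phi_q(s)$ is nondecreasing in $s$ wherever it exists. Since $\ln\phi_q(s)$ is locally Lipschitz in $q$, integrating from $q$ to $q'$ proves the claim.

\paragraph{Step 4: Consistency.}
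Let $s(v,q)$ be the bid of type $v$ under candidate $q$, divided by $m$. Then $s(0,q)=0$ and $s(1,q)=1/r$. For $v\in(0,1)$, the number $s=s(v,q)$ solves $\phi_q(s)=v\phi_q(\bar s(q))$. For $q'>q$, Steps 2 and 3 give
\[
\frac{\phi_{q'}(s)}{\phi_{q'}(\bar s(q'))}<\frac{\phi_{q'}(s)}{\phi_{q'}(\bar s(q))}\le\frac{\phi_q(s)}{\phi_q(\bar s(q))}=v.
\]
Hence $s(v,q')>s(v,q)$. The function $\Phi(q)=\int s(v,q)\,dF^n(v)$ is therefore strictly increasing. It is continuous by dominated convergence. The moment belief is consistent if and only if $\Phi(q)=1$.

Bids are at most values, and $1/m\le\phi_q(1/r)=1/(r(1-p))$. Thus
\[
\limsup_{q\to0}\Phi(q)\le\int v\,dF^n(v)<1.
\]
As $q\to1$, we have $\phi_q(s(v,q))\ge v\bar s(q)\to\infty$ for every $v>0$. On bounded sets of $s$, the function $\phi_q$ is bounded uniformly in $q$. So $s(v,q)\to\infty$, and $\Phi(q)\to\infty$ by monotone convergence. Exactly one $q$ solves $\Phi(q)=1$.

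\subsection{Proof of Theorem~\ref{thm:exist}}

Let $l=0$ and $\tau\in[0,1-F(0))$. Choose $v_0\in(0,1)$ with $\pi:=1-F(v_0)-\tau>0$. Set
\[
\kappa=\tfrac14v_0F(v_0/2)^{n-1}>0,\qquad u_0=\tfrac14\pi^{n-1}\kappa .
\]

\paragraph{Step 1: A perturbed fixed point.}
Let $\mathcal A$ consist of $[0,1]$ and an isolated point $\top$. The action $a\in[0,1]$ stands for the bid $ua$, and $\top$ stands for $u^+$. Given $(\mu,u)$, define
\[
\Gamma(a,v)=L(ua|v)+(ua-v)^+,\qquad\Gamma(\top,v)=\overline V(v)-(v-u).
\]
An action that costs more than $v$ has $\Gamma>\overline V(v)=\Gamma(0,v)$ and is not a minimizer. By Lemma~\ref{lem:cont}, $\Gamma$ is continuous in all variables, its minimizers are minimax bids, and its minimum is the minimax loss. Define the continuous function
\[
\Delta(\mu,u)=\min_{v\in\supp F}\Big(\Gamma(\top,v)-\min_{a\in\mathcal A}\Gamma(a,v)\Big)\ge0 .
\]

Let $\Sigma$ be the set of distributions on $\supp F\times\mathcal A$ with first marginal $F$. It is convex and weakly compact. For $\sigma\in\Sigma$, let $t(\sigma)$ be the probability of $\top$. Let $\mu(\sigma)$ be the moment vector of the highest of $n$ independent actions, with $\top$ counted as $1$. Both functions are continuous. Fix $\mu^0\in\operatorname{int}M$. For $\eta>0$ with $2\eta^\alpha\le u_0$, let
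\[
\mu_\eta(\sigma)=(1-\eta)\mu(\sigma)+\eta\mu^0\in\operatorname{int}M.
\]

Map $(\sigma,u)\in\Sigma\times[u_0,1]$ to the set of pairs $(\sigma',u')$ with two properties. First, $\sigma'$ minimizes $\int\Gamma\,d\sigma'$ over $\Sigma$ at the belief $(\mu_\eta(\sigma),u)$. Second, $u'$ is the point of $[u_0,1]$ nearest to
\[
u+t(\sigma)-\tau-\Delta(\mu_\eta(\sigma),u).
\]
This correspondence has nonempty convex values and, by the maximum theorem, a closed graph. Such a correspondence from a compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Glicksberg, 1952). Call it $(\sigma_\eta,u_\eta)$. Minimizers of $\Gamma(\cdot,v)$ can be selected measurably, so $\sigma_\eta$ is concentrated on them. In particular, $\Delta>0$ implies $t(\sigma_\eta)=0$.

\paragraph{Step 2: The upper bound.}
Suppose that $u_\eta=1$. Types $v<1$ do not have $\top$ as a minimizer. Type $1$ earns zero from $\top$. By Markov's inequality, a bid strictly between $m_1$ and $1$ earns her a payoff bounded away from zero on $\cH$. So $\Delta>0$ and $t(\sigma_\eta)=0$, which gives $u'<1$, a contradiction.

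Hence $u_\eta<1$ and $t(\sigma_\eta)\le\tau+\Delta$, with equality if $u_\eta>u_0$. Since $\Delta>0$ forces $t(\sigma_\eta)=0$, we always have $t(\sigma_\eta)\le\tau$. For the same reason, $u_\eta>u_0$ implies $t(\sigma_\eta)=\tau$ and $\Delta=0$.

\paragraph{Step 3: Bids do not cluster.}
Let $G$ be the bid distribution at the fixed point. Let $\varepsilon_\eta$ be the largest minimax loss plus $2\eta^\alpha$. Some member of $\cH$ differs from $G^n$ by at most $\eta$ at every point. Therefore almost every pair $(v,b)$ with an action other than $\top$ satisfies
\begin{equation}\label{eq:approx}
G(b-)^{n-1}(v-b)\ge V_{G^n}(v)-\varepsilon_\eta .
\end{equation}
Let $E$ be the event that $v>v_0$ and the action is not $\top$. Its probability is at least $\pi$. Bids are at most values, so $G\ge F$ and $V_{G^n}(v)\ge2\kappa$ on $E$. Suppose that $\varepsilon_\eta\le\kappa$. Then $v-b\ge\kappa$ almost surely on $E$.

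Let $\rho$ be the probability of $E\cap\{b\in[x,x+d]\}$. If $\rho>0$, choose realizations in this event whose bids approach its essential infimum, or equal it if there is an atom there. They satisfy $G(b-)\le G(x+d)-\rho+o(1)$. Also, $V_{G^n}(v)\ge G(x+d)^{n-1}(v-b)-d$. Since $y^{n-1}-z^{n-1}\ge(y-z)^{n-1}$ for $y\ge z\ge0$, inequality \eqref{eq:approx} gives
\begin{equation}\label{eq:cluster}
\rho^{n-1}\kappa\le\varepsilon_\eta+d .
\end{equation}

If $u_\eta=u_0$, then $\Gamma(\top,v)\le u_0$ for all $v$, so $\varepsilon_\eta\le2u_0\le\kappa$. Applying \eqref{eq:cluster} to $[0,u_0]$ yields $\pi^{n-1}\kappa\le3u_0$, which is false. Hence $u_\eta>u_0$, $t(\sigma_\eta)=\tau$, and $\Delta=0$.

\paragraph{Step 4: Removing the perturbation.}
Along a sequence $\eta\to0$, let $(\sigma_\eta,u_\eta)\to(\sigma,u)$. Then $\mu_\eta(\sigma_\eta)\to\mu:=\mu(\sigma)$.

Suppose that $\mu$ is on the boundary of $M$. A supporting hyperplane gives a nonzero polynomial of degree at most $K$ that is nonnegative on $[0,1]$ and has expectation zero under the moments $\mu$. Every distribution with these moments is supported on its at most $K$ zeros. By the invertibility of Vandermonde matrices, there is only one such distribution. By compactness, all distributions with moments $\mu_\eta(\sigma_\eta)$ converge to it, uniformly in the L\'evy metric. Lemma~\ref{lem:shift} then gives $\varepsilon_\eta\to0$.

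The limiting bid distribution also has at most $K$ points in its support. For any $d>0$ and all small $\eta$, some interval of length $d$ therefore has $\rho\ge\pi/(2K)$. For small $d$, this contradicts \eqref{eq:cluster}.

So $\mu$ is interior. By continuity, $\sigma$ is concentrated on minimizers of $\Gamma$ at $(\mu,u)$, $t(\sigma)=\tau$, and $\Delta(\mu,u)=0$. Disintegrate $\sigma$ into a strategy. On the exceptional null set and outside $\supp F$, use a measurable selection of minimizers. Conditions 1 and 2 of Definition~\ref{def:eq} then hold.

All bids lie in $[0,u]$, and type $0$ bids $0$. If $\tau>0$, some type in $\supp F$ uses $u^+$, so condition 3 holds. If $\tau=0$ and $F$ is atomless, $\Delta=0$ provides a type in $\supp F$ for whom $u^+$ is a minimax bid. Assigning $u^+$ to this type secures condition 3 and changes neither $G$ nor $\tau$.

\subsection{An Approximate Envelope Argument}

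Fix an equilibrium. Let $H=G^n\in\cH$, $V=V_H$, and $V^\BNE(v)=\int_0^vF(x)^{n-1}dx$. Draw a bidder's value $v$ and bid $b$. Draw her \emph{rank} $Q$ uniformly between the probability of a strictly lower bid and the probability of a weakly lower bid, with $u^+$ ranked above $u$. Then $Q$ is uniform on $[0,1]$, $G(b-)\le Q\le G(b)$, and $b=G^{-1}(Q)$ almost surely. Let $X=Q^{n-1}$.

\begin{lemma}\label{lem:env}
Let $\varepsilon>0$ be at least $2\Lambda^\star+(n-1)\tau$. Almost surely, for all $v'\in\mathbb R$ and $h>0$,
\begin{gather}
X(v-b)\ge V(v)-\varepsilon,\qquad X(v'-b)\le V(v'),\label{eq:ic}\\
F(v-2h)^{n-1}-2\varepsilon/h\le X\le F(v+2h)^{n-1}+2\varepsilon/h.\label{eq:rank}
\end{gather}
Moreover, $|V-V^\BNE|\le2\sqrt\varepsilon$ on $[0,1]$.
\end{lemma}

\begin{proof}
For a bid other than $u^+$, we have $X\ge H(b-)^\alpha$ and $L(b|v)\le2\Lambda^\star$. For $u^+$, we have $v-u\ge V(v)-\Lambda^\star$ and $X\ge(1-\tau)^{n-1}\ge1-(n-1)\tau$. This proves the first part of \eqref{eq:ic}. The second part follows from $X\le H(b)^\alpha$.

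On $\mathbb R$, the function $V$ is convex and vanishes on $(-\infty,0]$. Its right derivative $D$ takes values in $[0,1]$. By \eqref{eq:ic}, $V(v')\ge V(v)+X(v'-v)-\varepsilon$. Taking $v'=v\pm h$ gives
\begin{equation}\label{eq:slope}
D(v-h)-\varepsilon/h\le X\le D(v+h)+\varepsilon/h .
\end{equation}
Fix $x\in\mathbb R$. The event $v\le x$ has probability $F(x)$ and implies $X\le D(x+h)+\varepsilon/h$. Its complement implies $X\ge D(x-h)-\varepsilon/h$. Since $Q$ is uniform and $0\le D\le1$,
\begin{equation}\label{eq:cdf}
D(x-h)-\varepsilon/h\le F(x)^{n-1}\le D(x+h)+\varepsilon/h .
\end{equation}
Combining \eqref{eq:slope} with \eqref{eq:cdf} at $x=v\pm2h$ yields \eqref{eq:rank}. Integrating \eqref{eq:cdf} gives $|V-V^\BNE|\le h+\varepsilon/h$ on $[0,1]$. Set $h=\sqrt\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

Let $T_N$ be the Chebyshev polynomial of degree $N$. We have $|T_N|\le1$ on $[-1,1]$. For $x\ge1$, we have $T_N(x)\ge\frac12(x+\sqrt{x^2-1})^N$ and $T_N(x)\ge1+N^2(x-1)$. Given a nonzero even polynomial $k\ge0$, define
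\[
S_k(z)=\int_z^1k\,\Big/\int_{-1}^1k .
\]
This polynomial decreases from $1$ to $0$ on $[-1,1]$, and $S_k(-z)=1-S_k(z)$.

\paragraph{Part (a).}
Let $a=24\ln K/K$. If $a\ge1/2$, the claim follows from $\Lambda^\star\le1$. Otherwise, $N=\lfloor(K-1)/4\rfloor\ge K/8$. Take $k(z)=T_N(1+a^2-z^2)^2$, so that $S_k$ has degree at most $K$. We have $k\le1$ for $a\le|z|\le1$. For $|z|\le a/2$, we have
\[
k(z)\ge(1+a)^{2N}/4\ge e^{aN}/4\ge K^3/4.
\]
Hence $S_k(a)\le4/(aK^3)\le1/(2K^2)$. For $x,y\in[0,1]$, it follows that
\[
\mathbf 1\{y\le x-a\}-\tfrac1{2K^2}\le S_k(y-x)\le\mathbf 1\{y\le x+a\}+\tfrac1{2K^2}.
\]
The middle term has the same expectation under all members of $\cH$. So $H'(x-a)\le H''(x+a)+K^{-2}$ for all $H',H''\in\cH$. This inequality is trivial for $x\notin[0,1]$. Type $0$ has zero loss, and $\alpha\ge1/2$. Lemma~\ref{lem:shift} therefore gives $\Lambda^\star\le2a+1/K\le50\ln K/K$.

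\paragraph{Part (b).}
Let $\varepsilon=2\Lambda^\star+(n-1)\tau+1/K$. The constants $c,C>0$ depend only on $F$ and $n$ and may change from line to line. Since $G\ge F$,
\begin{equation}\label{eq:value}
\overline V(v)\ge V(v)\ge F(v/2)^{n-1}v/2\ge cv^n .
\end{equation}

We first show that the true distribution $H$ satisfies
\begin{equation}\label{eq:lip}
H(x+d)-H(x-)\le C(\varepsilon+d)\qquad\text{for all }x\text{ and all }d\ge0 .
\end{equation}
Taking $h=v+\varepsilon^{1/n}$ in \eqref{eq:rank} and using $F(y)\le Cy$ gives $Q\le C(v+\varepsilon^{1/n})$. By \eqref{eq:value}, there is thus a constant $C_1$ such that $Q\ge C_1\varepsilon^{1/n}$ implies $V(v)-\varepsilon\ge cQ^n$. By \eqref{eq:ic}, it then also implies $v-b\ge cQ$.

Let $t_0=G(x-)$ and $t_1=G(x+d)$, so that the left-hand side of \eqref{eq:lip} is $t_1^n-t_0^n$. We may assume that $t_1>t_0$ and $t_1>2C_1\varepsilon^{1/n}$. Let $t=\max\{t_0,t_1/2\}$. A bidder with rank $Q\in(t,t_1)$ bids in $[x,x+d]$, so $V(v)\ge t_1^{n-1}(v-b)-d$. By \eqref{eq:ic}, $(t_1^{n-1}-Q^{n-1})\,cQ\le\varepsilon+d$. Letting $Q\downarrow t$ proves \eqref{eq:lip}, because
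\[
t_1^n-t_0^n\le4t\,(t_1^{n-1}-t^{n-1})
\]
both when $t=t_0$ and when $t=t_1/2$.

Next, let $N=\lfloor(K+3)/4\rfloor\ge K/4$ and
\[
R(z)=\frac{1-T_N(1-z^2)/T_N(1+N^{-2})}{1+N^2z^2}.
\]
The numerator vanishes at $z^2=-N^{-2}$, so $R$ is a polynomial of degree $2N-2$. Since $T_N(1+N^{-2})\ge2$, we have $\frac12\le(1+N^2z^2)R(z)\le\frac32$ on $[-1,1]$.

Take $k=R^2$. Then $S_k$ has degree at most $K$, and $\int_{-1}^1k\ge c/N$. Let $A\ge1$ and $a=A/N$. For $a\le z\le1$, we obtain $S_k(z)\le C(Nz)^{-3}\le(C/A)R(z)$, with constants independent of $A$. Thus, for $x,y\in[0,1]$,
\[
\mathbf 1\{y\le x-a\}-\tfrac CAR(y-x)\le S_k(y-x)\le\mathbf 1\{y\le x+a\}+\tfrac CAR(y-x).
\]
Both polynomials have the same expectation under all members of $\cH$, so we may evaluate them under $H$. Applying \eqref{eq:lip} to intervals of length $1/N\le4\varepsilon$ gives
\[
\int R(y-x)\,dH(y)\le C\varepsilon\sum_{j\ge0}\frac1{1+j^2}\le C\varepsilon .
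\]
Hence Lemma~\ref{lem:shift} applies with $d=2a\le8A/K$ and $\theta=C\varepsilon/A$. Together with \eqref{eq:value}, it yields
\[
\Lambda^\star\le\frac{8A}K+\frac CA\Big(2\Lambda^\star+(n-1)\tau+\frac1K\Big).
\]
Choose $A$ so that $C/A\le1/(4(n-1))$. Rearranging gives $\Lambda^\star\le(16A+1)/K+\tau$.

\paragraph{Part (c).}
Let $\Pi=n\mathbb E[X(v-b)]$ be the winner's expected surplus, and let $\Pi_0=n\int V^\BNE dF>0$. For any $\varepsilon$ as in Lemma~\ref{lem:env},
\[
\Pi\ge\Pi_0-n(2\sqrt\varepsilon+\varepsilon).
\]

Let $\kappa=\Pi_0/4$. Let $Z$ be the set of points in $[0,u]$ at which no member of $\cH$ has an atom larger than $4\Lambda^\star/\kappa$. This set is Borel because the largest possible atom is upper semicontinuous in its location. For a minimax bid $b\ne u^+$ and any $H'\in\cH$,
\[
2\Lambda^\star\ge L(b|v)\ge\big(H'(b)^\alpha-H'(b-)^\alpha\big)(v-b)\ge\tfrac12H'(\{b\})(v-b).
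\]
So $v-b>\kappa$ implies $b\in Z$.

For any distribution and any $j$ bounded measurable functions, some distribution with at most $j+1$ support points gives these functions the same expectations (Richter, 1957). Apply this to $H$ and the functions $x,\dots,x^K,\mathbf 1_Z$ on $[0,u]$. The resulting distribution belongs to $\cH$, so $H(Z)\le4(K+2)\Lambda^\star/\kappa$. The winner bids $u^+$ with probability at most $n\tau$, and her surplus is at most one. Therefore
\[
\Pi\le\kappa+n\tau+4(K+2)\Lambda^\star/\kappa .
\]
Choose $c_0>0$ so that $\varepsilon=(n+1)c_0$ satisfies $n(2\sqrt\varepsilon+\varepsilon+c_0)\le\Pi_0/2$. Suppose that $\tau\le c_0$. Then either $\Lambda^\star>c_0$, or Lemma~\ref{lem:env} applies with this $\varepsilon$. In the latter case, the two bounds on $\Pi$ give $\Lambda^\star\ge\Pi_0^2/(64(K+2))$.

\subsection{Proof of Theorem~\ref{thm:limit}}

The bound is trivial if $\varepsilon>1$, and the case $\varepsilon=0$ follows by taking limits. So let $0<\varepsilon\le1$. By \eqref{eq:ic}, almost surely,
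\[
0\le Xb-\max_{v'\in[0,1]}\{Xv'-V(v')\}\le\varepsilon .
\]
By Lemma~\ref{lem:env}, replacing $V$ by $V^\BNE$ changes the maximum by at most $2\sqrt\varepsilon$. By Fubini's theorem,
\[
\max_{v'\in[0,1]}\{Xv'-V^\BNE(v')\}=\int_0^1\big(Q^{n-1}-F(x)^{n-1}\big)^+dx=Q^{n-1}b^\BNE(Q).
\]
This proves \eqref{eq:quantile} for almost all $t$, and hence for all $t$ by left-continuity. Expected revenue equals $n\int_0^1t^{n-1}G^{-1}(t)\,dt$, which gives the revenue bound.

If $K\to\infty$ and $\tau\to0$, then $\varepsilon\to0$ by Theorem~\ref{thm:loss}(a). The quantile functions converge, and so do the distributions.

Conversely, suppose that the distributions converge but $\tau\ge\tau_0>0$ along a subsequence. Along it, the quantile functions are constant on $(1-\tau_0,1)$, and so is their limit $b^\BNE$. However, $b^\BNE$ is strictly increasing on $(F(0),1)$. Indeed, its derivative there is $(n-1)(F^{-1}(t)-b^\BNE(t))/t>0$ almost everywhere. This is a contradiction.

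Finally, let $F$ be atomless and $\tau\to0$. Inequality \eqref{eq:rank} with $h=\sqrt\varepsilon$ shows that $Q-F(v)\to0$ in probability. Inequality \eqref{eq:quantile} shows the same for $b-b^\BNE(Q)$. Since $b^\BNE$ is uniformly continuous, $b-b^\BNE(F(v))\to0$ in probability.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Carrasco, V., V.~F. Luz, N.~Kos, M.~Messner, P.~Monteiro, and H.~Moreira (2018). Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory} 177, 245--279.

Cristi, A., M.~Russo, and J.~Zhang (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.

Gretschko, V. and H.~Mass (2024). Worst-case equilibria in first-price auctions. \emph{Theoretical Economics} 19, 61--93.

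Karlin, S. and W.~J. Studden (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

Kasberger, B. (2022). An equilibrium model of the first-price auction with strategic uncertainty: Theory and empirics. arXiv:2202.07517.

Kasberger, B. and K.~H. Schlag (2024). Robust bidding in first-price auctions: How to bid without knowing what others are doing. \emph{Management Science} 70.

Kong, W. and G.~Valiant (2017). Spectrum estimation from samples. \emph{Annals of Statistics} 45, 2218--2247.

Kumar, R. and O.~Mouchtaki (2025). Prior-independent bidding strategies for first-price auctions. arXiv:2502.09907.

Lehrer, E. (2012). Partially specified probabilities: Decisions and games. \emph{American Economic Journal: Microeconomics} 4, 70--100.

Milgrom, P.~R. and R.~J. Weber (1985). Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research} 10, 619--632.

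Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

Pudovikov, A., B.~Wang, and H.~Zha (2026). Price of anarchy in first-price agentic markets under distributional ambiguity. arXiv:2612.26081.

Renou, L. and K.~H. Schlag (2010). Minimax regret and strategic uncertainty. \emph{Journal of Economic Theory} 145, 264--286.

Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik} 3, 147--162.

Riley, J.~G. and W.~F. Samuelson (1981). Optimal auctions. \emph{American Economic Review} 71, 381--392.

Savage, L.~J. (1951). The theory of statistical decision. \emph{Journal of the American Statistical Association} 46, 55--67.

\endgroup
\end{document}
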